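# Mergeons, faster than root n!

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cluster tree of a graphon does not depend on how mass is distributed among the graphon's nodes. We ask whether it can therefore be estimated more accurately than the $n^{-1/2}$ fluctuations of a sample of $n$ nodes would suggest. It can. For piecewise $\alpha$-Hölder graphons with $\alpha>1$, under a generic twin-freeness condition, the minimax rate for the shape and heights of the tree is
$$(\log n/n^2)^{\alpha/(2\alpha+2)}+n^{-3/4},$$
and a cubic-time algorithm attains it. For $\alpha\le3$ this is the rate of an oracle that sees the latent labels. Further smoothness helps the oracle, but the rate from the graph alone stops at $n^{-3/4}$.

## 1 Introduction

A hierarchical clustering answers two questions: what the tree of clusters is, and where each object belongs in it. For graphs sampled from a graphon, Eldridge, Belkin and Wang [5] defined the true tree, encoded it by a function called the *mergeon*, and gave an algorithm that answers both questions consistently.

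The second question cannot generally be answered with error below $n^{-1/2}$, since a node takes part in only $n-1$ pairs. The masses of the clusters in a sample also fluctuate at order $n^{-1/2}$. But the tree itself is unchanged when the graphon's nodes are reweighted, and it need not say where any sampled node lies. It is therefore natural to ask: *how accurately does a graph determine the tree itself, and what does it cost that the node labels are latent?*

We answer this for piecewise smooth graphons in which distinct nodes have distinct connection profiles. First, we show that the error is polynomially smaller than $n^{-1/2}$ at every smoothness $\alpha>1$, and that for $\alpha\le3$ the latent labels cost only a constant factor. Second, we identify a barrier at $n^{-3/4}$, which is present even for piecewise polynomial graphons and comes from the ends of the blocks. Third, we give one algorithm that attains the optimal rate in both regimes, including the logarithmic factor.

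**Related work.** The algorithm of [5] modifies neighborhood smoothing [17] and estimates the edge probabilities of a piecewise Lipschitz graphon with max-norm error $O_P((\log n/n)^{1/6})$. Gao, Lu and Zhou [6] showed that the minimax root mean squared error for edge probabilities is $\sqrt{\log n/n}$ for all $\alpha\ge1$. The rates for the graphon itself in [12, 13] are also no faster than $n^{-1/2}$, nor are those for latent positions in [9]. We know of no faster rate for the cluster tree over a nonparametric class. Our assumptions are stronger than those of [5], and our loss ignores the placement of sampled nodes. Claim 5 shows that both changes are needed.

**The blockmodel setting.** The closest precedent is parametric. In a fixed blockmodel with distinct rows, Bickel, Choi, Chang and Zhang [1] showed that connection probabilities are estimable at rate $1/n$, although block masses are estimable only at rate $n^{-1/2}$. Castillo and Orbanz [3] showed that the fast rate fails when rows nearly coincide. In a fixed blockmodel, all class labels can be recovered exactly. Here every estimated label carries an error much larger than the accuracy we seek.

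Several of our tools are borrowed. We compare nodes through common neighbors, as in [17], smooth by local polynomials [15], and use the stability of single linkage [2]. Estimating an endpoint under measurement error is studied in [10, 11], and our estimator is related to the method of high-order moments [8]. Our $n^{-3/4}$ lower bound balances moving mass against reweighting it, as the Hellinger–Kantorovich distance does [14].

**Miscellany.** Proofs are in the appendices. We fix $\alpha>1$, $L\ge1$ and $0<\kappa\le1/50$. Positive constants $c,C$ depend only on these and may change between lines, and $n$ is sufficiently large. We write
$$\ell=\lceil\alpha\rceil-1,\qquad \beta=\min(\alpha-1,1),\qquad \tau=10\sqrt{\log n/n},$$
$$h=(\log n/n^2)^{1/(2\alpha+2)},\qquad r_n=h^\alpha=\frac{\sqrt{\log n}}{nh}.$$
Since $\alpha>1$, we have $\log n/\sqrt n=o(h)$.

## 2 The graphon model

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Labels $x_1,\dots,x_n$ are drawn independently and uniformly from $[0,1]$. Given the labels, the entries $A_{ij}=A_{ji}$, $i<j$, are independent Bernoulli variables with means $W(x_i,x_j)$, and $A_{ii}=0$. Only $A$ is observed.

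A function has *$C^\alpha$ norm at most $L$* if its partial derivatives of orders $0,\dots,\ell$ are bounded by $L$ and those of order $\ell$ are $(\alpha-\ell)$-Hölder with constant $L$.

**Definition 1 (Piecewise smooth).** We write $W\in\mathcal H$ if $[0,1]$ can be partitioned into intervals of length at least $\kappa$, called *blocks*, such that $W$ has $C^\alpha$ norm at most $L$ on each product of blocks.

The blocks are unknown to the estimator. We extend $W$ continuously to $\Omega\times\Omega$, where $\Omega$ is the disjoint union of the closed blocks. Put $|x-x'|_\Omega=|x-x'|$ for points in the same block, and $|x-x'|_\Omega=1$ otherwise.

Two nodes are *twins* if their rows agree almost everywhere. We exclude twins quantitatively.

**Definition 2 (Twin-free).** The class $\mathcal W$ consists of the $W\in\mathcal H$ such that
$$\|W(x,\cdot)-W(x',\cdot)\|_{L^2}\ge\kappa\,|x-x'|_\Omega\qquad\text{for all }x,x'\in\Omega.\tag{1}$$

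This requires no monotonicity, low rank or spectral gap, and it is the typical situation.

**Claim 1.** *Fix the blocks and an integer $r\ge1$. Among piecewise $C^r$ graphons, those satisfying (1) with some positive constant form an open dense set.*

## 3 The unlabeled cluster tree

**Merge heights.** In [5], a set of positive measure is *connected at level $\lambda$* if it cannot be split into two sets of positive measure between which $W<\lambda$ almost everywhere. The *clusters* at level $\lambda$ are the essentially maximal sets that are connected at every level below $\lambda$. A *mergeon* is a function whose upper level set at $\lambda$ is, up to a null set, the union $\mathcal C_\lambda$ of the squares of these clusters.

For piecewise continuous graphons there is a pointwise formula. Given any symmetric function $K:X\times X\to[0,1]$, let
$$M_K(x,y)=\sup\Big\{\min_{1\le k\le r}K(y_{k-1},y_k):\ r\ge1,\ y_0=x,\ y_r=y\Big\}.$$
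When $X$ is finite, these are the merge heights of single linkage.

**Claim 2.** *If $W\in\mathcal H$, then $\{M_W>\lambda\}\subset\mathcal C_\lambda\subset\{M_W\ge\lambda\}$ up to null sets. In particular, every mergeon of $W$ equals $M_W$ almost everywhere.*

**Comparing trees.** A *correspondence* between $X$ and $X'$ is a subset of $X\times X'$ that projects onto both factors. Merge distortion was defined in [4] relative to a correspondence. We minimize over that choice, much as the interleaving distance between merge trees is a minimum over labelings [7].

**Definition 3 (Unlabeled merge distortion).** For symmetric functions $K$ on $X\times X$ and $K'$ on $X'\times X'$, let
$$d(K,K')=\inf_R\ \sup_{(x,x'),(y,y')\in R}|M_K(x,y)-M_{K'}(x',y')|,$$
where $R$ ranges over correspondences.

Thus $d$ controls all heights in the tree at once. In particular, the *root height* $\inf M_K$ and the *top height* $\sup M_K=\sup K$ are 1-Lipschitz with respect to $d$.

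**Claim 3.** *If $R$ is a correspondence and $|K(x,y)-K'(x',y')|\le\epsilon$ for all $(x,x'),(y,y')\in R$, then $d(K,K')\le\epsilon$.*

## 4 Rates of convergence

An estimator maps $A$ to a symmetric function $\hat W$ on a set of its choosing, and reports the tree $M_{\hat W}$.

**Theorem 1.** *We have*
$$c\,(r_n+n^{-3/4})\ \le\ \inf_{\hat W}\sup_{W\in\mathcal W}\mathbb E\,d(\hat W,W)\ \le\ C\,(r_n+n^{-3/4}).$$
*The lower bound already holds for estimating the height at which two well-separated communities merge. The lower bound $cr_n$ holds even if the labels and blocks are revealed.*

The rate $r_n$ is the usual sup-norm rate for regression on a square with $n^2$ observations at known locations [15]. For $\alpha=2$, for example, the tree is determined to within $(\log n)^{1/3}n^{-2/3}$. The term $n^{-3/4}$ dominates exactly when $\alpha>3$, and it comes from the following fact.

**Claim 4.** *Let $W\in\mathcal H$ take values in $[1/8,7/8]$, and put $W_\delta(x,y)=W((1-\delta)x,(1-\delta)y)$. For $0\le\delta\le1/(2\sqrt n)$, the laws of the sampled graphs satisfy*
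$$\mathrm{KL}(\mathbb P_{W_\delta}\,\|\,\mathbb P_W)\le Cn^{3/2}\delta^2.$$

Sampling from $W_\delta$ amounts to deleting the segment $(1-\delta,1]$ from $W$. So an end segment that would contain about $n^{1/4}$ sampled nodes can be removed without reliable detection.

The next claim shows that a rate faster than $n^{-1/2}$ is lost if we drop twin-freeness, or if we must place the sampled nodes. In [5], a hierarchical clustering of the sample assigns to $i\ne j$ the minimum of $M_W$ over pairs in the smallest cluster containing both. Its *labeled* merge distortion is the largest difference between this value and $M_W(x_i,x_j)$.

**Claim 5.** *(a) Over $\mathcal H$, the minimax risk in $d$ is at least $cn^{-\alpha/(2\alpha+1)}$.*

*(b) For $W(x,y)=\frac14+\frac{xy}2$, which lies in $\mathcal W$, every clustering method has expected labeled merge distortion at least $cn^{-1/2}$, even if it knows $W$.*

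## 5 An optimal algorithm

The algorithm gives nodes local coordinates, or *charts*, computed from their edges to a reference sample. Randomness in the reference sample changes the charts at order $n^{-1/2}$. This does no harm, because the tree is the same in all coordinates. The charts also need not be glued together. A node that appears in two charts becomes a pair of approximate twins, which Claim 3 allows.

Let $\rho>0$ be a sufficiently small constant depending on $\alpha,L,\kappa$. Let $\operatorname{clip}$ be the projection onto $[-2\rho,2\rho]$, and put $\psi_j(z)=z^j(1-|z|)_+$.

**Algorithm 1 (Clustering in charts).**

1. *Embed.* Take disjoint node sets $V_1,\dots,V_4$ of size $m=\lfloor n/4\rfloor$. Define vectors in $\mathbb R^m$ by
$$g_j=m^{-1/2}(A_{jk})_{k\in V_1}\quad(j\in V_2),\qquad Z_i=\frac1m\sum_{j\in V_2}A_{ij}g_j\quad(i\in V_3\cup V_4).$$

2. *Build charts.* Greedily choose a maximal set of *landmarks* $a\in V_3$ whose vectors $Z_a$ are more than $\rho$ apart. For each, take the first $a'\in V_3$ with $\rho/2\le\|Z_{a'}-Z_a\|\le\rho$, and let $e_a$ be the unit vector along $Z_{a'}-Z_a$. Set
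$$S_a=\{i\in V_4:\|Z_i-Z_a\|\le5\rho\},\qquad Y_{ai}=\langle Z_i-Z_a,e_a\rangle.$$

3. *Find the ends.* For each landmark, compute
$$\Lambda_k=\log\Big(k\sum_{i\in S_a}e^{k\sqrt m\,Y_{ai}}\Big),\qquad \hat b_a^+=\frac{-\frac52\Lambda_1+4\Lambda_2-\frac32\Lambda_3}{\sqrt m}.$$
Define $-\hat b_a^-$ in the same way from the values $-Y_{ai}$. Let $\hat I_a$ be the closed interval between $\operatorname{clip}\hat b_a^-$ and $\operatorname{clip}\hat b_a^+$, and put
$$\hat\Omega=\{(a,t):t\in n^{-1}\mathbb Z,\ \operatorname{dist}(t,\hat I_a)\le1/n\}.$$

4. *Smooth.* For $(a,t)\in\hat\Omega$ and $i\in S_a$, put $z_i=(Y_{ai}-t)/h$ and
$$\Gamma=\Big(\frac1{mh}\sum_{i\in S_a}\psi_{p+q}(z_i)\Big)_{p,q=0}^{\ell},\qquad w_i(a,t)=\frac1{mh}\sum_{q=0}^\ell(\Gamma^{-1})_{0q}\psi_q(z_i).$$
Set $w_i(a,t)=0$ for $i\notin S_a$. Let $\hat W((a,t),(a',t'))$ be the projection onto $[0,1]$ of
$$\sum_{i,j\in V_4}w_i(a,t)\,w_j(a',t')\,A_{ij}.$$

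5. *Cluster.* Return the single linkage tree $M_{\hat W}$.

If any step is undefined, the algorithm returns one point of height zero. There are boundedly many landmarks with high probability, and the running time is then $O(n^3)$ real operations.

Step 3 works because $\Lambda_k$ is nearly a quadratic polynomial in $k$. Its constant term contains the unknown density of nodes, its quadratic term contains the unknown noise variance, and its linear term gives the endpoint. The stated combination extracts the linear term.

**Theorem 2.** *For every $W\in\mathcal W$, Algorithm 1 satisfies $\mathbb E\,d(\hat W,W)\le C(r_n+n^{-3/4})$.*

The ends of the blocks are the only obstacle to the oracle rate.

**Theorem 3.** *In Step 3, replace $\hat I_a$ by the possibly empty interval*
$$\tilde I_a=\Big[\min_{i\in S_a}Y_{ai}+\tau,\ \max_{i\in S_a}Y_{ai}-\tau\Big]\cap[-2\rho,2\rho],$$
*and call the resulting estimate $\tilde W$. For $W\in\mathcal W$, with probability at least $1-C/n$ there is a set $\Omega'\subset\Omega$, containing every point at distance at least $C\tau$ from the ends of its block, such that $d(\tilde W,W|_{\Omega'\times\Omega'})\le Cr_n$.*

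## 6 Discussion

A graph sampled from a generic smooth graphon determines the cluster tree much more accurately than it determines the place of any node in that tree. Our proof matches $\hat W$ to $W$ itself through a correspondence. The same upper bound therefore holds for any quantity that is stable in the sense of Claim 3, such as the largest or smallest edge probability.

Two questions remain. First, the algorithm uses $\alpha,L,\kappa$, and we have not studied adaptation to them. Second, in sparse graphs the error in a node's coordinate may exceed the optimal bandwidth. Deconvolution should then matter throughout the blocks, and we do not know the resulting rate.

## A Technical details

**Proof of Claim 1.** A perturbation of piecewise $C^1$ norm $\epsilon$ changes the left side of (1) by at most $2\epsilon|x-x'|_\Omega$. This proves openness.

For density, shrink $W$ slightly toward $1/2$ and approximate it in $C^r$ by a symmetric piecewise polynomial of degree at most $D$, where $D\ge1$. With blocks $B_k$ and $p_k(x)=(1+x)1_{B_k}(x)$, add
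$$\epsilon\sum_k\big(p_k(x)e^{ky}+e^{kx}p_k(y)\big)$$
for a small $\epsilon>0$. Modulo the finite-dimensional space of piecewise polynomials of degree at most $D$, the row of $x$ is now $\epsilon\sum_kp_k(x)e^{ky}$. The exponentials are linearly independent modulo that space, and $\|(p_k(x)-p_k(x'))_k\|\ge|x-x'|_\Omega$. So (1) holds with some positive constant. ∎

**Proof of Claim 2.** Consider the graph $\{W>\lambda\}$ on $\Omega$, and call its components that contain an edge or loop the *$\lambda$-components*. They are open, hence countably many, and the union of their squares is $\{M_W>\lambda\}$.

Let $U$ be one of them, and suppose $W<\lambda$ almost everywhere on $S\times(U\setminus S)$, where $S\subset U$. The ends of any edge in $U$ have neighborhoods on whose product $W>\lambda$. Up to null sets, these neighborhoods must lie both in $S$ or both outside $S$. This alternative propagates along paths, so $S$ is null or conull in $U$. Hence $U$ is connected at level $\lambda$ and lies in a cluster.

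Conversely, let $Q$ be a cluster at level $\lambda$, and let $\lambda''<\lambda'<\lambda$. We have $W\le\lambda''$ outside the squares of the $\lambda''$-components. Since $Q$ is connected at level $\lambda'$, it lies in one such component up to a null set. Letting $\lambda''\uparrow\lambda$ gives the second inclusion. The last assertion follows by taking rational $\lambda$. ∎

**Proof of Claim 3.** Let $(x,x'),(y,y')\in R$. Replacing each point of a path from $x$ to $y$ by a partner gives a path from $x'$ to $y'$ whose weights differ by at most $\epsilon$. So $M_{K'}(x',y')\ge M_K(x,y)-\epsilon$. The reverse inequality is symmetric. ∎

## B Analysis of the algorithm

### B.1 Claims

Define the random curve
$$\gamma(x)=\frac1m\sum_{j\in V_2}W(x,x_j)g_j.$$
Since $\|g_j\|\le1$, it has $C^\alpha$ norm at most $L$ on each block, and $\|\gamma(x)-\gamma(x')\|\le L|x-x'|_\Omega$. Let $\mathcal G$ denote the labels of $V_1\cup V_2\cup V_3$ together with the edges among these nodes. The curve, the landmarks and the vectors $e_a$ are determined by $\mathcal G$. Given $\mathcal G$, the pairs $(x_i,Z_i)$, $i\in V_4$, are independent and identically distributed.

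**Claim 6 (Embedding).** *There is $c_0>0$, independent of $\rho$, such that the following event $E$ has probability at least $1-C/n$.*

- *(E1) In each $V_k$, the fraction of labels in any interval is within $\tau$ of its length.*
- *(E2) $\|Z_i-\gamma(x_i)\|\le\tau$ for all $i\in V_3\cup V_4$.*
- *(E3) $\|\gamma(x)-\gamma(x')\|\ge c_0|x-x'|_\Omega$ for all $x,x'$.*

*For $i\in V_4$, the inequality in (E2) fails with probability at most $n^{-10}$ given $\mathcal G$ and $x_i$.*

In Claims 7–10 we condition on an outcome of $\mathcal G$ satisfying the parts of $E$ that it determines. For a landmark $a$, define
$$J_a=\{x:|x-x_a|_\Omega\le6\rho/c_0\},\qquad u_a(x)=\langle\gamma(x)-Z_a,e_a\rangle\quad(x\in J_a),$$
and let $S_a^*=\{i\in V_4:x_i\in J_a\}$.

**Claim 7 (Charts).** *Step 2 is well defined, there are at most $C$ landmarks, and:*

*(a) The set $J_a$ is an interval in one block, and $u_a$ maps it bijectively onto an interval $U_a=[b_a^-,b_a^+]$ of length at least $c$ that meets $[-\tau,\tau]$. Moreover $|u_a'|\ge c$, and $u_a$ and $u_a^{-1}$ have $C^\alpha$ norm at most $C$.*

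*(b) Every $x\in\Omega$ has a landmark $a$ with $\|\gamma(x)-Z_a\|\le2\rho$. For this landmark, $x\in J_a$ and $u_a(x)\in I_a:=U_a\cap[-2\rho,2\rho]$.*

*(c) On $E$, we have $S_a\subset S_a^*$, and $|Y_{ai}|>4\rho$ for $i\in S_a^*\setminus S_a$.*

The endpoints of $I_a$ are $\operatorname{clip}b_a^\pm$. Put
$$\Delta=\frac1n+\max_{a,\pm}\big|\operatorname{clip}\hat b_a^\pm-\operatorname{clip}b_a^\pm\big|.$$

**Claim 8 (Ends).** *On $E$, we have $\Delta\le C\log n/\sqrt n$. Also*
$$\mathbb E[\Delta1_E]\le C\big(n^{-3/4}+n^{-(1+\beta)/2}\big).$$

Call $(a,t)$ *admissible* if $t\in n^{-1}\mathbb Z$ and $\operatorname{dist}(t,I_a)\le h/2$. There are at most $Cn$ admissible pairs, and they are determined by $\mathcal G$. We extend the formulas of Step 4 to all of them.

For $i\in S_a^*$, write $X_{ai}=u_a(x_i)$. The weights are computed from the noisy coordinates $Y_{ai}$, but they nearly reproduce polynomials in the true coordinates $X_{ai}$.

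**Claim 9 (Weights).** *On $E$, outside an event of probability $C/n$, the following hold for every admissible $(a,t)$. The weights $w_i=w_i(a,t)$ are well defined, vanish unless $|X_{ai}-t|\le2h$, and satisfy*
$$\max_i|w_i|\le\frac C{nh},\qquad\sum_i|w_i|\le C,\qquad\sum_iw_i=1,$$
$$\Big|\sum_iw_i(X_{ai}-t)^p\Big|\le Cr_n\qquad(1\le p\le\ell).$$

**Claim 10 (Smoothing).** *On $E$, outside an event of probability $C/n$, the following holds for all admissible $(a,t),(a',t')$ and all $\delta\le h$. If $x\in J_a$ and $x'\in J_{a'}$ satisfy $|u_a(x)-t|\le\delta$ and $|u_{a'}(x')-t'|\le\delta$, then*
$$|\hat W((a,t),(a',t'))-W(x,x')|\le C(r_n+\delta).$$

### B.2 Proofs

**Proof of Claim 6.** The Dvoretzky–Kiefer–Wolfowitz inequality gives (E1).

Given the labels and the $g_j$, the vector $Z_i-\gamma(x_i)$ is a sum of $m$ independent centered terms, and its expected squared norm is at most $1/m$. Changing one edge changes its norm by at most $1/m$. McDiarmid's inequality bounds the probability that the norm exceeds $\tau$ by $e^{-m\tau^2/2}\le n^{-10}$. This gives (E2) and the final assertion.

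For (E3), take $x\ne x'$ and set
$$f=\frac{W(x,\cdot)-W(x',\cdot)}{|x-x'|_\Omega},\qquad F(y)=\int_0^1W(y,z)f(z)\,dz.$$
The function $f$ is bounded by $L$ and is $\beta$-Hölder on each block with constant $C$. When $x,x'$ share a block, this holds because $\pm f$ is an average of functions $\partial_1W(s,\cdot)$. Also, $F$ has $C^\alpha$ norm at most $C$ on each block. By (1),
$$F(x)-F(x')=|x-x'|_\Omega\,\|f\|_{L^2}^2\ge\kappa^2|x-x'|_\Omega.$$

If $x,x'$ are in different blocks, then $\|F\|_\infty\ge\kappa^2/2$. Otherwise $|F'|\ge\kappa^2$ somewhere. Then $|F'|\ge\kappa^2/2$ on an interval of length $c$, and again $\|F\|_\infty\ge c$. As $F$ is Lipschitz on blocks, there is a constant $c_1>0$ such that $|F|\ge2c_1$ on an interval of length $2c_1$.

For $k\in V_1$, given $x_k$, the variables $f(x_j)A_{jk}$, $j\in V_2$, are independent and bounded, with mean $F(x_k)$. By the Hölder bound, the family of all the functions $f$ has a $c_1/3$-net in sup norm of size at most $C$. Hoeffding's inequality and a union bound show that, with probability at least $1-Cne^{-cn}$,
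$$\Big|\frac1m\sum_{j\in V_2}f(x_j)A_{jk}-F(x_k)\Big|\le c_1\qquad\text{for all }f\text{ and }k.$$
By (E1), at least $c_1m$ indices $k$ have $|F(x_k)|\ge2c_1$. Therefore
$$\frac{\|\gamma(x)-\gamma(x')\|^2}{|x-x'|_\Omega^2}=\frac1m\sum_{k\in V_1}\Big(\frac1m\sum_{j\in V_2}f(x_j)A_{jk}\Big)^2\ge c_1^3.\qquad∎$$

**Proof of Claim 7.** By (E1) and (E2), every point of the curve is within $C\tau$ of some $Z_i$ with $i\in V_3$. Maximality of the landmarks and (E3) give (b), once Step 2 is known to be well defined. Distinct landmarks have labels at distance at least $(\rho-2\tau)/L$, so there are at most $C$ of them.

Take $\rho\le c_0\kappa/12$. Then $J_a$ is an interval in one block, of length at least $6\rho/c_0$. By (E3) and continuity, this block contains a point whose image is at distance $3\rho/4$ from $\gamma(x_a)$. So the node $a'$ in Step 2 exists, and its label lies in $J_a$ by (E3).

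Put $v=\gamma'(x_a)$, so that $\|v\|\ge c_0$. Since $\gamma'$ is $\beta$-Hölder, we can choose $\rho$ small enough that $\|\gamma'(x)-v\|\le\|v\|/100$ on $J_a$. Every difference quotient of $\gamma$ on $J_a$ obeys the same bound. By (E2), $e_a$ is then within $3/100$ of $\pm v/\|v\|$. Thus $u_a'$ has constant sign and $|u_a'|\ge0.96\|v\|$, whence
$$|u_a(x)-u_a(x')|\ge0.9\,\|\gamma(x)-\gamma(x')\|\qquad(x,x'\in J_a).$$
The inverse function theorem and $|u_a(x_a)|\le\tau$ now give (a).

If $i\in S_a$, then $\|\gamma(x_i)-\gamma(x_a)\|\le6\rho$, so $x_i\in J_a$. If $i\in S_a^*$ and $|Y_{ai}|\le4\rho$, then
$$\|Z_i-Z_a\|\le(4\rho+2\tau)/0.9+2\tau<5\rho.$$
This proves (c). ∎

In the next two proofs we fix a landmark and drop the subscript $a$. For $i\in S^*$ we have $Y_i=X_i+\xi_i$, where
$$\xi_i=\frac1m\sum_{j\in V_2}\big(A_{ij}-W(x_i,x_j)\big)\langle g_j,e\rangle.$$
Thus $|\xi_i|\le1$, and
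$$\mathbb E[\xi_i\mid x_i]=0,\qquad\mathbb E[\xi_i^2\mid x_i]\le1/m,\qquad\mathbb P(|\xi_i|>\tau\mid x_i)\le n^{-10}.\tag2$$
Let $\nu=|(u^{-1})'|$ on $U$ and $\nu=0$ elsewhere. This is the density of the image under $u$ of Lebesgue measure on $J$. On $U$ it lies between $c$ and $C$ and is $\beta$-Hölder with constant $C$.

**Proof of Claim 8.** By symmetry we treat only $b=b^+$. The coefficients $(\omega_1,\omega_2,\omega_3)=(-\frac52,4,-\frac32)$ satisfy
$$\sum_k\omega_k=0,\qquad\sum_kk\omega_k=1,\qquad\sum_kk^2\omega_k=0.\tag3$$
Since $\Lambda_k=k\sqrt m\max_SY_i+O(\log n)$, the estimate $\hat b^+$ is within $C\log n/\sqrt n$ of $\max_SY_i$.

On $E$, some $i\in S^*$ has $X_i$ within $C\tau$ of $\min(b,3\rho)$, and it lies in $S$ by Claim 7(c). If $b>3\rho$, then both $b$ and $\hat b^+$ are clipped to $2\rho$, and the error is zero. Assume from now on that $b\le3\rho$. On $E$ we have $|\max_SY_i-b|\le C\tau$, which proves the first assertion.

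For $t\in U$, put $p_j(t)=W(u^{-1}(t),x_j)$ and
$$\sigma^2(t)=\frac1m\sum_{j\in V_2}\langle g_j,e\rangle^2p_j(t)(1-p_j(t)).$$
This function is bounded and $C$-Lipschitz. A centered Bernoulli($p$) variable has log moment generating function $p(1-p)s^2/2+O(|s|^3)$, uniformly in $p$. Summing over $j$ gives, for $1\le k\le6$,
$$\log\mathbb E\big[e^{k\sqrt m\,\xi_i}\mid X_i=t\big]=k^2\sigma^2(t)/2+O(m^{-1/2}).$$

Define
$$T_k=\frac k{\sqrt m}\sum_{i\in S^*}e^{k\sqrt m(Y_i-b)},\qquad\mu_k=\nu(b)e^{k^2\sigma^2(b)/2}\in[c,C].$$
Substituting $t=b-s/(k\sqrt m)$ and using Hölder continuity, we obtain
$$\mathbb ET_k=\big(1+O(m^{-1/2})\big)\,k\sqrt m\int_Ue^{k\sqrt m(t-b)}\nu(t)e^{k^2\sigma^2(t)/2}\,dt=\mu_k+O(m^{-\beta/2}).$$
Each $T_k$ is a sum of independent terms indexed by $V_4$. Bounding their variances by second moments gives, for $k\le3$,
$$\operatorname{Var}T_k\le\frac k{2\sqrt m}\,\mathbb ET_{2k}\le Cm^{-1/2}.$$
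Hence $\mathbb E|T_k-\mu_k|\le C(m^{-1/4}+m^{-\beta/2})$.

Let $\tilde T_k$ be the same sum taken over $S$. On $E$, every $i\in S^*\setminus S$ has $Y_i<-4\rho$, while $b\ge-\tau$. So $|T_k-\tilde T_k|\le1/n$. Since $\Lambda_k=\log\tilde T_k+\frac12\log m+k\sqrt m\,b$, equation (3) yields
$$\sqrt m\,(\hat b^+-b)=\sum_{k=1}^3\omega_k\log(\tilde T_k/\mu_k).$$

If $T_k\ge\mu_k/2$ for $k=1,2,3$, the right side is at most $C\sum_k|T_k-\mu_k|+C/n$ in absolute value. By Chebyshev's inequality the opposite event has probability at most $Cm^{-1/2}$. By the first assertion, it contributes at most $C\log n/n$ to $\mathbb E[|\hat b^+-b|1_E]$. Summing over the boundedly many endpoints proves the claim. ∎

**Proof of Claim 9.** Work on $E$. By Claim 7(c), sums of $\psi_j(z_i)$ over $S$ may be taken over $S^*$. Only nodes with $|X_i-t|\le2h$ contribute, and by (E1) there are at most $Cnh$ of them.

The functions $\psi_j$, $j\le2\ell$, are $C$-Lipschitz. Replacing $Y_i$ by $X_i$ therefore changes each entry of $\Gamma$ by $O(\tau/h)$. The function $x\mapsto1_J(x)\psi_j((u(x)-t)/h)$ has total variation at most $C$. By (E1) and integration by parts, its average over $V_4$ is within $C\tau$ of its integral. Thus
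$$\Gamma_{pq}=\int z^{p+q}(1-|z|)_+\,\nu(t+hz)\,dz+O(\tau/h).$$
By admissibility, $\nu(t+hz)\ge c$ on a subinterval of $[-3/4,3/4]$ of length $1/4$. As $\tau/h\to0$, the smallest eigenvalue of $\Gamma$ is at least $c$. This gives the bounds on the size of the weights. By construction,
$$\sum_iw_i(Y_i-t)^p=1_{\{p=0\}}\qquad(0\le p\le\ell).$$

For $p\ge1$, expand
$$(X_i-t)^p=(Y_i-t)^p-p(Y_i-t)^{p-1}\xi_i+O(\tau^2).$$
Both $\tau^2$ and $1/(nh)$ are $O(r_n)$. From the formula for $w_i$, it remains to prove
$$\Big|\sum_{i\in S^*}\psi_j(z_i)\xi_i\Big|\le C\qquad(0\le j\le2\ell).\tag4$$

For $i\in S^*$, put
$$\eta_i=\psi_j(z_i)\,\xi_i1_{\{|\xi_i|\le\tau\}},\qquad\eta_i^0=\psi_j\Big(\frac{X_i-t}h\Big)\xi_i1_{\{|\xi_i|\le\tau\}},$$
and set both to zero for the other $i\in V_4$. Both vanish unless $|X_i-t|\le2h$, an event of probability at most $Ch$. Also $|\eta_i-\eta_i^0|\le C\xi_i^2/h$. By (2),
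$$|\mathbb E\eta_i^0|\le n^{-10},\qquad\mathbb E|\eta_i-\eta_i^0|\le C/m,\qquad\mathbb E\eta_i^2\le Ch/m.$$
So $|\sum_i\mathbb E\eta_i|\le C$. The $\eta_i$ are independent and bounded by $\tau$, and Bernstein's inequality gives
$$\mathbb P\Big(\Big|\sum_i(\eta_i-\mathbb E\eta_i)\Big|>1\Big)\le2e^{-c/(h+\tau)}.$$
On $E$, the sum in (4) equals $\sum_i\eta_i$. A union bound over $j$ and the admissible pairs finishes the proof. ∎

**Proof of Claim 10.** Condition on all labels and on all edges except those inside $V_4$. This determines $E$ and the weights, and we may assume the conclusions of Claim 9. Write $w,w'$ for the two weight vectors. Each has squared Euclidean norm at most $C/(nh)$.

By Hoeffding's inequality and a union bound over the $O(n^2)$ choices of admissible pairs, with probability at least $1-C/n$,
$$\Big|\sum_{i\ne j}w_iw_j'\big(A_{ij}-W(x_i,x_j)\big)\Big|\le\frac{C\sqrt{\log n}}{nh}=Cr_n.$$
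The diagonal terms contribute at most $\sum_i|w_iw_i'|\le C/(nh)$.

The function $F(s,s')=W(u_a^{-1}(s),u_{a'}^{-1}(s'))$ has $C^\alpha$ norm at most $C$ on $U_a\times U_{a'}$. Let $Q$ be its Taylor polynomial of degree $\ell$ at $(u_a(x),u_{a'}(x'))$. Whenever $w_iw_j'\ne0$,
$$W(x_i,x_j)=Q(X_{ai},X_{a'j})+O(h^\alpha).$$
Expand $Q$ in powers of $s-t$ and $s'-t'$. The coefficients are bounded, so Claim 9 gives
$$\sum_{i,j}w_iw_j'W(x_i,x_j)=Q(t,t')+O(r_n)=W(x,x')+O(\delta+r_n).$$
Projection onto $[0,1]$ cannot increase the error. ∎

**Proof of Theorem 2.** On $E$, every $(a,t)\in\hat\Omega$ has $\operatorname{dist}(t,I_a)\le\Delta\le h/2$, so it is admissible. Relate $x\in\Omega$ to $(a,t)\in\hat\Omega$ when $x\in J_a$ and $|u_a(x)-t|\le\Delta$.

Every point of $\hat\Omega$ then has a partner. Every point of $I_a$ is within $\Delta$ of some $t$ with $(a,t)\in\hat\Omega$, so by Claim 7(b) every point of $\Omega$ has a partner too. The relation is therefore a correspondence.

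Claims 3 and 10 give $d(\hat W,W)\le C(r_n+\Delta)$ on $E$, outside an event of probability $C/n$. We always have $d\le1$, and $n^{-(1+\beta)/2}\le r_n$. Claims 6 and 8 complete the proof. ∎

**Proof of Theorem 3.** On $E$ we have $\tilde I_a\subset I_a$. Put $\Omega'=\bigcup_au_a^{-1}(\tilde I_a)$. Relate $x$ to $(a,t)$ when $x\in u_a^{-1}(\tilde I_a)$ and $|u_a(x)-t|\le1/n$. This is a correspondence, and Claims 3 and 10 give the error bound.

Now let $x$ be at distance at least $C_1\tau$ from the ends of its block, and choose $a$ as in Claim 7(b). If $C_1>2$, then (E1) provides nodes of $V_4$ on both sides of $x$, at distances between $C_1\tau/2$ and $C_1\tau$. They satisfy $\|Z_i-Z_a\|\le2\rho+O(\tau)$, so they belong to $S_a$. Since $|u_a'|\ge c$, for large $C_1$ their coordinates $Y_{ai}$ lie on opposite sides of $u_a(x)$, each at distance at least $\tau$. Hence $u_a(x)\in\tilde I_a$. ∎

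## C Lower bounds

We use standard facts from [16, Chapter 2]. Any test between laws $P$ and $Q$ has error probabilities summing to at least $\frac12e^{-\mathrm{KL}(P\|Q)}$, and $\mathrm{KL}\le\chi^2$. So if a real parameter differs by $\eta$ under two hypotheses with bounded divergence, its minimax risk is at least $c\eta$. The hypotheses may be mixtures. It is also enough to bound the divergence conditionally on side information with the same law under both hypotheses, on an event of probability tending to one.

**Proof of Claim 4.** Put $s=n^{-1/2}$. Let $\varphi:[0,1]\to[0,1-\delta]$ be the increasing bijection that is the identity on $[0,1-s]$ and affine on $[1-s,1]$. If $y$ has density $q=\varphi'/(1-\delta)$, then $\varphi(y)$ is uniform on $[0,1-\delta]$. We may therefore sample from $W_\delta$ by drawing labels $y_i$ from $q$ and using edge probabilities $W(\varphi(y_i),\varphi(y_j))$.

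Compare this joint law of labels and edges with the joint law under $W$. Each label contributes divergence at most
$$\int_0^1(q-1)^2\le C\delta^2/s.$$
The map $\varphi$ moves only points of $[1-s,1]$, by at most $\delta$ and within the last block. The edge probabilities are bounded away from $0$ and $1$, so each pair contributes expected divergence at most $Cs\delta^2$. The chain rule and data processing give
$$\mathrm{KL}(\mathbb P_{W_\delta}\|\mathbb P_W)\le C\Big(\frac{n\delta^2}s+n^2s\delta^2\Big)=2Cn^{3/2}\delta^2.\qquad∎$$

**Proof of Theorem 1.** The upper bound is Theorem 2. For the lower bounds, start with blocks $[0,\frac12)$ and $[\frac12,1]$. In all our examples the values within blocks are at least $3/4$ and those between blocks are at most $3/8$. The root height is then the supremum of the values between blocks. Rows from different blocks differ by at least $3/8$ everywhere, so (1) need only be checked within blocks.

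*The term $n^{-3/4}$.* Take
$$W(x,y)=\tfrac14+\tfrac12\,1\{x,y\text{ share a block}\}+\tfrac{xy}8,\qquad\delta=n^{-3/4}.$$
Within a block, rows of $W$ and of $W_\delta$ are at distance at least $(1-\delta)^2|x-x'|/(8\sqrt3)$. So both graphons lie in $\mathcal W$. Their root heights are $\frac14+\frac1{16}$ and $\frac14+\frac{1-\delta}{16}$. By Claim 4 their divergence is bounded, which gives the lower bound $cn^{-3/4}$.

*The term $r_n$.* Let $W^{(0)}$ equal $\frac34+\frac{xy}8$ within blocks and $\frac14$ between them. Fix a smooth $\phi\ge0$ with support in $(0,1)$ and maximum $1$. For $1\le k\le N=\lfloor1/(2h)\rfloor$, obtain $W^{(k)}$ by adding
$$\epsilon h^\alpha\,\phi\Big(\frac xh-k+1\Big)\,\phi\Big(\frac{y-1/2}h-k+1\Big)$$
and its transpose. The within-block values alone separate rows by at least $|x-x'|/40$. So for a small constant $\epsilon$, all these graphons lie in $\mathcal W$. Each bump raises the root height by $\epsilon r_n$.

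Reveal the labels. With probability tending to one, each side of each bump contains at most $2nh$ labels. The likelihood ratios $\mathcal L_k$ of $W^{(k)}$ against $W^{(0)}$ involve disjoint sets of edges. Under $W^{(0)}$ they are therefore independent with mean one, and
$$\mathbb E\mathcal L_k^2\le\big(1+\tfrac{16}3\epsilon^2h^{2\alpha}\big)^{4n^2h^2}\le n^{22\epsilon^2}.$$
The uniform mixture of the alternatives has $\chi^2$ divergence at most $n^{22\epsilon^2}/N$ from $W^{(0)}$. This tends to zero for small $\epsilon$, giving the lower bound $cr_n$. ∎

**Proof of Claim 5.** (a) Let $s=n^{-1/(2\alpha+1)}$ and $\eta=\epsilon s^\alpha$. Fix a smooth $\phi$ with support in $(0,1)$, integral zero and $\max|\phi|=1$. For small $\epsilon$, the graphon
$$\tfrac12+\eta\,\phi(x/s)\phi(y/s)$$
lies in $\mathcal H$, and its top height exceeds that of the constant graphon $\frac12$ by $\eta$.

Reveal the set $S$ of nodes with labels in $[0,s]$. With probability tending to one, $|S|\le2ns$. For $i\in S$, let $\zeta_i=\phi(x_i/s)\phi(x_i'/s)$, where $x_i'$ is an independent uniform point of $[0,s]$. The $\zeta_i$ are independent, centered and bounded by one. Given $S$, the divergence from the constant graphon satisfies
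$$1+\chi^2=\mathbb E\prod_{i<j}(1+4\eta^2\zeta_i\zeta_j)\le\mathbb E\exp\Big(2\eta^2\Big(\sum_i\zeta_i\Big)^2\Big)\le(1-4\eta^2|S|)^{-1/2}.$$
The last step uses $e^{z^2/2}=\mathbb Ee^{zg}$ for a standard normal $g$, followed by Hoeffding's lemma. Since $4\eta^2|S|\le8\epsilon^2$, the divergence is bounded for small $\epsilon$.

(b) Here $M_W(x,y)=\frac14+\frac12\min(x,y)$, attained by the path $x,1,y$. Let $i,j$ be the nodes whose labels are nearest to $\frac12$ and $\frac12+n^{-1/2}$, and let $k$ have the largest label. With probability tending to one, $x_k>x_j$ and
$$\tfrac12n^{-1/2}\le x_j-x_i\le2n^{-1/2}.$$

Reveal all other labels, together with the unordered pair $\{x_i,x_j\}$. By exchangeability, the two assignments of this pair to the remaining nodes are equally likely. They differ in fewer than $2n$ edge probabilities, each by at most $n^{-1/2}$. Their divergence is thus bounded, and every rule guesses the assignment wrongly with probability at least $c$.

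Suppose a clustering has labeled merge distortion less than $(x_j-x_i)/2$. Then its smallest cluster containing $j$ and $k$ cannot contain $i$. That cluster is therefore strictly inside the smallest cluster containing $i$ and $k$, which identifies the assignment. So the distortion is at least $n^{-1/2}/4$ with probability at least $c$. ∎
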